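\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\dF}{\delta_{\mathrm{F}}}
\newcommand{\dD}{\delta_{\mathrm{D}}}
\newcommand{\sR}{s_{\mathrm{R}}}
\newcommand{\lamR}{\lambda_{\mathrm{R}}}
\newcommand{\ellR}{\ell_{\mathrm{R}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\allowdisplaybreaks

\title{First-Order Optimal Latency and the Price of Restarting in Finite-Horizon Detection of Many Mean Changes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sequential detection of every change in a piecewise constant mean over a horizon $T$ is studied. The mean levels are unknown, and the noise is independent and sub-Gaussian with a known parameter. With prescribed probabilities, no alarm may be false and no delay may exceed the \emph{latency}. The minimal change-gap is fixed, the minimal spacing between changes is of order $\log T$, and the number of changes and the two error levels scale as powers of $T$. In this regime, the critical spacing needed to flag each change before the next one, and the optimal worst-case latency at all larger spacings, are determined with their exact leading constants. Both are attained by a detector that is given only the noise parameter and the false alarm level. For a growing number of changes, the same two quantities are then determined for detectors that discard their data and reset their clock at each alarm. The answer is a shortest-path formula that describes how one slow detection slows down the next. Restarting is shown to raise the critical spacing whenever the number of changes grows, or the false alarm level decays, polynomially in $T$. The increase is by a factor of at most two, and this factor is attained.
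\end{abstract}

\section{Introduction}
\label{sec:intro}

Many algorithms for learning in a piecewise stationary environment run a change detector and start afresh whenever it fires \citep{besson2022,huang2025modular}. Their analysis needs one event to have high probability: over the whole horizon $T$, each change is followed promptly by an alarm, and there are no other alarms. With this use in mind, \citet{huang2025} formulated a quickest change detection (QCD) problem for a single change. The false alarm probability over the horizon is held below $\dF$, and the goal is to minimize the \emph{latency}, a delay that is exceeded with probability at most $\dD$. They proved that the optimal latency has order $\log T$, also when the observations are only known to be $\sigma^2$-sub-Gaussian and the mean moves by $\Delta$. In units of
\begin{equation}\label{eq:omega}
\omega\coloneqq\frac{2\sigma^2}{\Delta^2}\log T,
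\end{equation}
and for fixed levels, their lower bound for Gaussian data is $1/2$, while their upper bound for the generalized likelihood ratio (GLR) test is at least $15$. They asked for tighter bounds and better tests.

The application raises a further question that a single change does not reveal. The observations used to detect one change come from the distribution that precedes the next change, and a restart throws them away. A slow detection therefore leaves fewer observations for learning the new mean, which makes the next detection slower. How close together can changes be if all of them are to be detected, what latency is then possible, and how much is lost by restarting?

To our knowledge, earlier work does not answer these questions, since they depend on leading constants. For a single change, first-order optimal delays with unknown distributions are studied by \citet{lai2010} and \citet{saha2026}. For several changes, \citet{maillard2019} and \citet{yu2020} give high-probability delay bounds without matching constants, and \citet{gafni2026} study the order of the regret in tracking the mean. Retrospective inference on several changes, where the whole sample is available and latency plays no role, is treated by \citet{frick2014}, \citet{verzelen2023} and \citet{hore2026}, among others.

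In this work, we answer the three questions to first order, in the worst case over mean sequences and sub-Gaussian noises. Let $\Delta$ and $\sigma$ be fixed. Suppose that there are at most $N=T^{\gamma+o(1)}$ changes, of size at least $\Delta$ and at least $m\sim s\omega$ steps apart, and that $\dF=T^{-p+o(1)}$ and $\dD=T^{-q+o(1)}$ with $\dF+\dD\le1/4$. Put
\begin{equation}\label{eq:AB}
A\coloneqq\big(\sqrt{1+p}+\sqrt{\gamma+q}\big)^2,\qquad
B\coloneqq\big(\sqrt{\gamma+p}+\sqrt{\gamma+q}\big)^2 .
\end{equation}
We show that each change can be flagged before the next one if $s>s_\star$, that this is impossible if $s<s_\star$, and that in the first case the optimal latency is $(\lambda_\star(s)+o(1))\omega$, where
\begin{equation}\label{eq:star}
s_\star\coloneqq\max\{A,2B\},\qquad
\lambda_\star(s)\coloneqq\max\Big\{A,\frac{sB}{s-B}\Big\}.
\end{equation}
The detector that attains this latency never restarts, and it uses only $\sigma$ and $\dF$.

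For $N\to\infty$, we also solve the problem over all detectors that discard their data and reset their clock at each alarm. Their critical spacing $\sR$ and optimal latency are set by the most probable cascade of increasing delays, and they are attained by a restarted GLR test with suitable thresholds. The two solutions satisfy
\[
\frac{s_\star}{s_\star-\gamma-p}\le\frac{\sR}{s_\star}\le 2 .
\]
Thus, if $\gamma+p>0$, there are spacings at which all changes can be detected in time, but not by restarting any single-change test. The ratio equals $2$ when, for example, $\dF=1/T$, $\dD$ is fixed, and $N\to\infty$ with $N=T^{o(1)}$.

Several ingredients have earlier sources. Estimating a number of features by the simplest signal that passes a family of residual tests goes back to \citet{donoho1988} and \citet{davies2001}, and is the basis of the change-point estimator of \citet{frick2014}. Our optimal detector is a sequential version of this idea with different tests and thresholds. Spreading a false alarm budget over disjoint windows follows \citet{lai1998} and \citet{huang2025}. Thresholds of the form \eqref{eq:AB} are familiar from exact support recovery \citep{butucea2018}, and the cost of a cascade is a quasi-potential in the sense of \citet{freidlin2012}.

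Section \ref{sec:form} sets up the problem. Lower bounds for the two classes of detectors are given in Section \ref{sec:lower}, and detectors that attain them in Section \ref{sec:det}. The classes are compared in Section \ref{sec:price}, and Section \ref{sec:conc} concludes. The longer proofs are in the appendices.

\section{Problem Formulation}
\label{sec:form}

For integers, we write $[k,n]=\{k,\dots,n\}$ and $[n]=[1,n]$. An agent observes
\[
X_n=\mu_n+\eta_n,\qquad n\in[T],
\]
one at a time. The means $\mu_n\in\mathbb{R}$ are deterministic and unknown. The noises $\eta_n$ are independent, and $\E[e^{x\eta_n}]\le e^{\sigma^2x^2/2}$ for all real $x$, with $\sigma$ known. An \emph{environment} is a choice of the means and the noise laws. Its \emph{change-points} $\nu_1<\nu_2<\cdots$ are the times $n\geq2$ with $\mu_n\ne\mu_{n-1}$, and $\Delta_j\coloneqq|\mu_{\nu_j}-\mu_{\nu_j-1}|$ are its change-gaps. We set $\nu_0=1$, and $\nu_j=\infty$ if there are fewer than $j$ changes. The change-points divide $[T]$ into \emph{segments}. Let $\mathcal{E}$ be the class of environments with at most $N$ changes, each satisfying
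\[
\nu_j-\nu_{j-1}\ge m\qquad\text{and}\qquad\Delta_j\ge\Delta .
\]

A detector is a sequence of stopping times $\tau_1\le\tau_2\le\cdots$ with values in $[T]\cup\{\infty\}$, and we set $\tau_0=0$. For $j\geq1$, the $j$th alarm is \emph{false} if $\tau_j<\nu_j$. The detector is \emph{admissible} if, in every environment of $\mathcal{E}$, the probability of at least one false alarm is at most $\dF$. For finite $\nu_j$, the delay is $D_j\coloneqq\tau_j-\nu_j+1$, so that $D_0=0$. The latency is
\begin{equation}\label{eq:latency}
\ell\coloneqq\min\Big\{d\in[T]:\ \sup_{\mathcal{E}}\Pr\big(\exists\, j\geq1:\ \nu_j\le T-d,\ D_j>d\big)\le\dD\Big\}.
\end{equation}
The event in \eqref{eq:latency} shrinks as $d$ grows. For $N=1$, this is the latency of \citet{huang2025} with pre-change window $m$, taken in the worst case over the distributions. If an admissible detector has $\ell\le m$, then with probability at least $1-\dF-\dD$ it flags every change up to time $T-\ell$ exactly once, before the next change.

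A detector is \emph{restarting} if there are stopping rules $\kappa_1,\kappa_2,\ldots\geq1$ such that
\[
\tau_j=\tau_{j-1}+\kappa_j\big(X_{\tau_{j-1}+1},X_{\tau_{j-1}+2},\dots\big),
\]
where values above $T$ are read as $\infty$. We call the observations given to $\kappa_j$ the $j$th \emph{run}. The rule $\kappa_j$ may depend on $j$ and on all of $T,N,m,\Delta,\sigma,\dF,\dD$. It may not depend on $\tau_{j-1}$, since the time of an alarm could otherwise carry information about the discarded data. We write $\ell_\star$ for the smallest latency of an admissible detector, and $\ellR$ for that of an admissible restarting detector.

All asymptotic statements refer to the regime in which $T\to\infty$, the parameters $\sigma$ and $\Delta$ are fixed, $1\le N\le T/m$, $\dF+\dD\le1/4$, and
\begin{equation}\label{eq:regime}
m/\omega\to s,\qquad N=T^{\gamma+o(1)},\qquad \dF=T^{-p+o(1)},\qquad \dD=T^{-q+o(1)},
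\end{equation}
for constants $s>0$, $\gamma\in[0,1]$ and $p,q\ge0$. Fixed levels correspond to $p=q=0$. We use the abbreviations
\[
L\coloneqq1+p,\qquad F\coloneqq\gamma+p,\qquad M\coloneqq\gamma+q,\qquad h(a,b)\coloneqq\frac{ab}{a+b},
\]
with $h(0,0)=0$. Here $T^{-L}$ is the false alarm budget per time-step, $T^{-F}$ is the false alarm budget per change, and $T^{-M}$ is the budget for late detection per change. In this notation, $A=(\sqrt L+\sqrt M)^2$ and $B=(\sqrt F+\sqrt M)^2$.

\section{Lower Bounds on Latency}
\label{sec:lower}

\subsection{Arbitrary Detectors}

Let $\Phi$ be the standard normal distribution function, and let $z(x)\coloneqq\Phi^{-1}(1-x)$.

\begin{theorem}[Universal lower bound]\label{thm:lower}
Let $\dF+\dD\le1/4$, $T\ge m\max\{N,18\}$ and $R\coloneqq\lceil N/8\rceil$. If an admissible detector has latency $\ell\le m$, then
\begin{align}
\frac{\Delta}{\sigma}\sqrt{\ell}&\ge z\Big(\frac{11m\dF}{T}\Big)+z\Big(\frac{3\dD}{R}\Big),\label{eq:lowA}\\
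\frac{\Delta}{\sigma}\sqrt{h(m,\ell)}&\ge z\Big(\frac{3\dF}{R}\Big)+z\Big(\frac{3\dD}{R}\Big).\label{eq:lowB}
\end{align}
Consequently, in the regime \eqref{eq:regime}, $\ell_\star>m$ for all large $T$ if $s<s_\star$, and $\liminf\ell_\star/\omega\ge\lambda_\star(s)$ if $s>s_\star$.
\end{theorem}

Theorem \ref{thm:lower} is proved in Appendix \ref{app:lower}. Inequality \eqref{eq:lowA} is the cost of not knowing when the changes occur, and \eqref{eq:lowB} is the cost of not knowing the means.

\subsection{Restarting Detectors}

For real $u,v\in[0,s]$, define
\begin{equation}\label{eq:cost}
c_0(v)\coloneqq\big(\sqrt v-\sqrt L\big)_+^2,\qquad
c(u,v)\coloneqq\big(\sqrt{h(s-u,v)}-\sqrt F\big)_+^2 .
\end{equation}
These exponents have the following meaning. After a long stationary period, a delay above $v\omega$ has probability about $T^{-c_0(v)}$. After a delay of $u\omega$, the next run may contain only $(s-u)\omega$ pre-change observations, and a delay above $v\omega$ then has probability about $T^{-c(u,v)}$.

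A \emph{chain} is a sequence $0\le v_0<v_1<\dots<v_k\le s$ with $k\ge0$. Its cost is the expression in braces in
\begin{equation}\label{eq:V}
V_s(v)\coloneqq\inf\Big\{c_0(v_0)+\sum_{i=1}^k c(v_{i-1},v_i)\Big\},
\end{equation}
where the infimum is over all chains that end at $v_k=v$. A chain is \emph{strictly free} if $v_0<L$ and $h(s-v_{i-1},v_i)<F$ for all $i\in[k]$. The counterparts of \eqref{eq:star} are
\begin{equation}\label{eq:R}
\sR\coloneqq\inf\{s>0:V_s(s)>M\},\qquad
\lamR(s)\coloneqq\max\{v\in[0,s]:V_s(v)\le M\}.
\end{equation}
The next lemma, proved in Appendix \ref{app:V}, describes $V_s$. Note that $h(s-v,v)=v(s-v)/s$, so that $U_s\coloneqq\{v:L<v<s,\ h(s-v,v)>F\}$ is an open interval, possibly empty.

\begin{lemma}\label{lem:V}
The following statements hold.
\begin{enumerate}
\item[(a)] $V_s$ is nondecreasing and $1$-Lipschitz, and for all $u,v\in[0,s]$,
\[
\min\{c_0(v),c(v,v)\}\le V_s(v)\le\min\{c_0(v),V_s(u)+c(u,v)\}.
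\]
\item[(b)] If $U_s$ is empty, then $V_s\equiv0$. If $U_s=(v_-,v_+)$ is nonempty, then $V_s$ is zero on $[0,v_-]$, strictly increasing on $[v_-,v_+]$, and constant on $[v_+,s]$.
\item[(c)] $V_s(s)/s$ is nondecreasing in $s$. In particular, $V_s(s)>M$ for $s>\sR$.
\item[(d)] Suppose that $s>\sR$ and $v<\lamR(s)$, or that $s<\sR$ and $v=s$. Then some chain ending at $v$ has cost less than $M$ or is strictly free.
\end{enumerate}
\end{lemma}

\begin{theorem}[Lower bound for restarting detectors]\label{thm:lowerR}
Consider the regime \eqref{eq:regime} with $N\to\infty$. If $s<\sR$, then $\ellR>m$ for all large $T$. If $s>\sR$, then $\liminf\ellR/\omega\ge\lamR(s)$.
\end{theorem}

Theorem \ref{thm:lowerR} is proved in Appendix \ref{app:lowerR}. It places no structural condition on the rules $\kappa_j$.

\section{Optimal Change Detectors}
\label{sec:det}

Both of our detectors use the following threshold. Let
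\[
\pi(n)\coloneqq2n\log^2(en),\qquad \psi(y)\coloneqq y+2\log(1+y)+5,
\]
so that $\sum_{n\ge1}1/\pi(n)\le1$, and define
\begin{equation}\label{eq:beta}
\beta(t,j,i,r)\coloneqq\psi\left(\log\frac{2r^3\min\{\pi(t),\pi(j)\pi(i)\}}{\dF}\right).
\end{equation}
The threshold is applied to a window of length $r$ at time $t$, which lies $i$ steps into the $j$th stationary period. For $r=T^{o(1)}$, it is at most $(L+o(1))\log T$. If also $i=T^{o(1)}$ and $j\le N$, it is at most $(F+o(1))\log T$. The threshold is thus lower just after a change, when little is known about the current mean. We write $\hat\mu_I$ for the average of the observations in an interval $I$.

\subsection{Detection With Restarts}

Consider the $i$th step of the $j$th run. For $a,b\ge1$ with $a+b\le i$, let $I'$ consist of the last $b$ time-steps and $I$ of the $a$ time-steps before them. The Gaussian GLR statistic for a change between $I$ and $I'$ is
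\[
G(a,b)\coloneqq h(a,b)\,\frac{(\hat\mu_I-\hat\mu_{I'})^2}{2\sigma^2}.
\]
The \emph{restarted GLR test} ends the run at the first $i$ for which $G(a,b)\ge\beta(T,j,i,a+b)$ for some such $a,b$. It is a restarting detector, and it uses $\sigma$, $\dF$ and $T$.

\begin{theorem}[Restarted GLR test]\label{thm:GLR}
In every environment, the restarted GLR test raises a false alarm with probability at most $\dF$. In the regime \eqref{eq:regime} with $s>\sR$, its latency satisfies $\limsup\ell/\omega\le\lamR(s)$.
\end{theorem}

The proof is in Appendix \ref{app:GLR}.

\subsection{Detection Without Restarts}

To do better, a detector must reuse the observations that triggered its last alarm. It does not know exactly which of them came after the change, and reusing too many can trigger a second alarm for the same change. We therefore never commit to an estimate of a change-point. We instead retain every account of the past that the data have not refuted.

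An \emph{explanation} $g$ of $X_1,\dots,X_n$ is a partition of $[n]$ into intervals, called \emph{pieces}, with a real level for each piece. We write $g_t$ for the level at time $t$. The starting times of the pieces other than the first are the \emph{breaks} of $g$. A \emph{window} is a pair of nonempty intervals $I=[t-a+1,t]$ and $I'=[t+1,t+b]$ in $[n]$. Its \emph{cells} are the nonempty intersections of $I$ and of $I'$ with the pieces, and $g_C$ is the level on the cell $C$. We call $g$ \emph{consistent} if every window with at most four cells satisfies
\begin{equation}\label{eq:consistent}
\sum_{\text{cells }C}\left\lfloor\frac{|C|\,(\hat\mu_C-g_C)^2}{2\sigma^2}\right\rfloor<\beta(t,j,i,a+b),
\end{equation}
where $t$ is the $i$th time-step of the $j$th piece of $g$. The explanation with $n$ pieces and $g_t=X_t$ is always consistent. The \emph{minimal-explanation (ME) detector} is defined by
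\begin{align*}
\hat N_n&\coloneqq\min\{\text{number of breaks of }g:\ g\text{ is a consistent explanation of }X_1,\dots,X_n\},\\
\tau_j&\coloneqq\inf\{n:\hat N_n\ge j\}.
\end{align*}
It uses only $\sigma$ and $\dF$.

\begin{theorem}[ME detector]\label{thm:ME}
The ME detector has the following properties.
\begin{enumerate}
\item[(a)] In every environment, it raises a false alarm with probability at most $\dF$.
\item[(b)] Consider any environment and any set $\mathcal{J}$ of its changes. Suppose that for each $j\in\mathcal{J}$ there are positive integers $a_j\le\nu_j-\nu_{j-1}$ and $b_j\le\min\{\nu_{j+1},T+1\}-\nu_j$ such that, with $r_j=a_j+b_j$,
\begin{equation}\label{eq:visible}
\sqrt{\frac{h(a_j,b_j)\Delta_j^2}{2\sigma^2}}\ge
\sqrt{\psi\Big(\log\frac{2r_j^3\pi(\nu_j)}{\dF}\Big)+4}+
\sqrt{\psi\Big(\log\frac{r_j^2|\mathcal{J}|}{\dD}\Big)} .
\end{equation}
Then, with probability at least $1-\dD$, we have $\hat N_n\ge|\{j\in\mathcal{J}:\nu_j+b_j-1\le n\}|$ for all $n\in[T]$.
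\item[(c)] In the regime \eqref{eq:regime} with $s>s_\star$, its latency satisfies $\limsup\ell/\omega\le\lambda_\star(s)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:ME}. In part (b), both $b_j$ and $a_{j+1}$ may equal the full length of the segment between the two changes. Each observation can thus count once as a post-change observation and once as a pre-change observation. The changes outside $\mathcal{J}$ may be arbitrarily small or frequent.

\begin{remark}[Computation]
The integer parts in \eqref{eq:consistent} make $\hat N_n$ computable with a number of real operations that is polynomial in $n$ and $\log(1/\dF)$. Let the integer $\bar\beta=O(\log(2n/\dF))$ exceed all thresholds. When capped at $\bar\beta$, the summand for a cell is a step function of the level with $2\bar\beta$ steps, so $O(n^2\bar\beta)$ candidate levels suffice. Each constraint involves at most four consecutive pieces. Dynamic programming therefore applies, with a state that consists of the number of pieces and the last three pieces with their levels. The degree of the resulting polynomial is high.
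\end{remark}

\section{The Price of Restarting}
\label{sec:price}

Theorems \ref{thm:lower}--\ref{thm:ME} combine to give our main result.

\begin{corollary}[Optimal latencies]\label{cor:main}
In the regime \eqref{eq:regime},
\[
\ell_\star/\omega\to\lambda_\star(s)<s\quad\text{if }s>s_\star,\qquad\qquad
\ell_\star>m\text{ for large }T\quad\text{if }s<s_\star .
\]
If in addition $N\to\infty$, then
\[
\ellR/\omega\to\lamR(s)<s\quad\text{if }s>\sR,\qquad\qquad
\ellR>m\text{ for large }T\quad\text{if }s<\sR .
\]
\end{corollary}

The two solutions can be compared without evaluating \eqref{eq:V}.

\begin{corollary}[Price of restarting]\label{cor:price}
For all $\gamma\in[0,1]$ and $p,q\ge0$,
\begin{equation}\label{eq:price}
\frac{s_\star}{s_\star-F}\le\frac{\sR}{s_\star}\le2 .
\end{equation}
Moreover:
\begin{enumerate}
\item[(a)] If $\gamma=q=0$, then $\sR/s_\star=\min\{1+p,2\}$.
\item[(b)] If $\gamma<1$ and $s>A^2/(A-B)$, then $s>\sR$ and $\lamR(s)=\lambda_\star(s)=A$.
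\item[(c)] If $\gamma=1$, then $\lamR(s)>\lambda_\star(s)$ for every $s>\sR$.
\end{enumerate}
\end{corollary}

\begin{proof}
We use Lemma \ref{lem:V} throughout. If $s>2s_\star$, then $v=s/2$ satisfies $v>A$ and $h(s-v,v)=s/4>B$. Hence $V_s(s)\geq V_s(v)>M$, which gives the upper bound in \eqref{eq:price}.

Now let $s>\sR$. Then $U_s=(v_-,v_+)$ is nonempty, $V_s(v_+)>M$, and $v_+$ is the larger root of $v(s-v)=Fs$. The smaller root $s-v_+$ is at most $v_-$, so $V_s(s-v_+)=0$. It follows that
\[
c_0(v_+)>M\qquad\text{and}\qquad c(s-v_+,v_+)=\big(\sqrt{v_+/2}-\sqrt F\big)_+^2>M,
\]
that is, $v_+>s_\star$. Since $s_\star\ge2F$ and $v^2/(v-F)$ increases for $v>2F$, we obtain $s=v_+^2/(v_+-F)>s_\star^2/(s_\star-F)$. This is the lower bound in \eqref{eq:price}.

In case (a), $M=0$, $F=p$ and $s_\star=\max\{1+p,2p\}\geq L$. If $s>s_\star^2/(s_\star-F)$, then $h(s-s_\star,s_\star)>F$, so $U_s$ contains the points just above $s_\star$ and $V_s(s)>0$. The lower bound in \eqref{eq:price} is therefore an equality, and its value is $\min\{1+p,2\}$.

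In case (b), $h(s-A,A)>B$. Hence $\lambda_\star(s)=A$, and $V_s(v)>M$ for $v$ just above $A$, while $V_s(A)\le c_0(A)=M$. The same holds for slightly smaller $s$, so $s>\sR$.

In case (c), $A=B$ and $c(0,\lambda_\star(s))=M>0$. Thus $V_s(\lambda_\star(s))\le V_s(L)+c(L,\lambda_\star(s))<M$, and the claim follows from the continuity of $V_s$.
\end{proof}

\begin{remark}[Cascades matter]
Let the levels be fixed and the number of changes be limited only by the spacing, so that $L=F=M=1$ and $s_\star=8$. The lower bound in \eqref{eq:price} accounts for one unlucky run and gives $\sR\ge64/7\approx9.14$. At $s=9.4$, we have $v_-\approx1.138$ and $v_+\approx8.262$. The three steps $v_-\to1.85\to7.55\to v_+$ cost less than $0.053$, $0.890$ and $0.053$, respectively. Their sum is below $M=1$, so $\sR\ge9.4$. In this example the critical spacing is determined by several consecutive slow detections.
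\end{remark}

\section{Conclusions}
\label{sec:conc}

We determined, to first order in the regime \eqref{eq:regime}, the critical spacing and the optimal worst-case latency for detecting all changes in a sub-Gaussian mean. For a growing number of changes, we did the same for restarting detectors. When $\gamma<1$ and the changes are far enough apart, restarting a properly calibrated GLR test is optimal. When $\gamma+p>0$, no restarting detector reaches the critical spacing $s_\star$, but the loss is at most a factor of two.

Our lower bounds use Gaussian noise, and a particular non-Gaussian law may allow a smaller latency. Theorem \ref{thm:lowerR} does not cover detectors that keep a summary of the past, or the global time, across alarms. It would be useful to know how little must be kept to attain $\lambda_\star(s)$, and whether this can be done at the computational cost of a GLR test. The consequences for regret in piecewise stationary bandits also remain to be worked out.

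\appendix

\section{Proof of Theorem \ref{thm:lower}}
\label{app:lower}

In this appendix and in Appendix \ref{app:lowerR}, the noise is i.i.d.\ $\mathcal{N}(0,\sigma^2)$. Consider a possibly randomized test between two mean vectors at Euclidean distance at most $\sigma\rho$. By the Neyman--Pearson lemma, if its type I error is at most $x$, then its type II error is at least
\begin{equation}\label{eq:NP}
f_\rho(x)\coloneqq\Phi\big(z(x)-\rho\big).
\end{equation}
The function $f_\rho$ is convex and decreasing. We also use the standard estimate
\begin{equation}\label{eq:z}
z(x)=\big(\sqrt{y}+o(1)\big)\sqrt{2\log T}\qquad\text{if }x=T^{-y+o(1)}\le3/4 .
\end{equation}

Let $J\coloneqq\lfloor T/(2Rm)\rfloor$. We have $R\le3$ if $N\le24$, and $R\le N/6$ otherwise. Hence $J\ge3$, which also gives $R(J-1)\ge T/(4m)$. Say that the detector \emph{fails at time $t$} if $\tau_j=t<\nu_j$ or $t=\nu_j+\ell-1<\tau_j$ for some $j\geq1$. This event is determined by the means and observations up to time $t$. All change-points below are at most $T/2\le T-\ell$, so in each environment the probability of ever failing is at most $1/4$.

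\medskip\noindent\emph{Reduction to binary tests.}
Suppose that the environment is drawn at random from $\mathcal{E}$, independently of the noise, and that there are $K$ disjoint intervals. For an interval $I$, call the means and observations before $I$ its \emph{past}. Suppose that each $I$ comes with two events $H_0$ and $H_1$ on the environment, of probabilities $w_0$ and $w_1$, with the following properties.
\begin{itemize}
\item The past has the same law under $H_0$ as under $H_1$.
\item Given the past, each hypothesis determines the means on $I$, and the two mean vectors are at distance $\sigma\rho$.
\item Given the past, if there are $k$ changes up to time $\max I$ under $H_0$, then $\nu_{k+1}=\max I-\ell+1$ under $H_1$.
\end{itemize}
Consider the test that decides for $H_1$ when $\tau_{k+1}\le\max I$. A type I error implies a false alarm, and a type II error implies $D_{k+1}>\ell$. In both cases the detector fails by time $\max I$.

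Let $O_I$ be the event that there is no failure before $I$. It is determined by the past, and it has probability at least $3/4$ under each hypothesis. Let $x_I$ and $y_I$ be the two error probabilities given $O_I$. The past only randomizes the test, so $y_I\ge f_\rho(x_I)$. If $O_I$ occurs and the test errs, then the first failure lies in $I$. These events are disjoint for different $I$, and therefore
\[
\tfrac34w_0\sum_Ix_I\le\dF,\qquad \tfrac34w_1\sum_Iy_I\le\dD .
\]
By convexity, the averages over $I$ satisfy $\bar y\ge f_\rho(\bar x)$. Hence
\begin{equation}\label{eq:reduction}
\rho\ge z\Big(\frac{4\dF}{3Kw_0}\Big)+z\Big(\frac{4\dD}{3Kw_1}\Big).
\end{equation}

\medskip\noindent\emph{Proof of \eqref{eq:lowA}.}
Take $R$ consecutive blocks of length $Jm$. Independently for each block, with probability $1/2$ there is no change in it. Otherwise there is one change, at step $im+1$ of the block, with $i$ uniform on $[J-1]$. The mean starts at $0$ and alternates between $0$ and $\Delta$. The intervals are the $K=R(J-1)$ stretches of length $\ell$ that start at the possible change-points. For each of them, $H_0$ says that its block has no change, and $H_1$ says that the change occurs at its first step. Then $w_0=1/2$, $w_1=1/(2(J-1))$ and $\rho=\Delta\sqrt\ell/\sigma$. Since $z$ is decreasing, \eqref{eq:reduction} gives \eqref{eq:lowA}.

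\medskip\noindent\emph{Proof of \eqref{eq:lowB}.}
Take $R$ consecutive blocks, each made of three parts of length $m$, and let $\theta=\Delta\ell/(m+\ell)$. Independently for each block, the means on the three parts are $(\theta,\theta,3\Delta)$, which is $H_0$, or $(0,\Delta,3\Delta)$, which is $H_1$, with equal probabilities. In the last block, the second part instead continues until time $T$. There are at most $3R-2\le N$ changes, each of size at least $\Delta$. The intervals consist of the first $m+\ell$ steps of each block. Then $K=R$, $w_0=w_1=1/2$, and
\[
\sigma^2\rho^2=m\theta^2+\ell(\Delta-\theta)^2=\Delta^2h(m,\ell),
\]
so \eqref{eq:reduction} gives \eqref{eq:lowB}.

\medskip
Finally, suppose that $\ell_\star\le m$ and $\ell_\star/\omega\to\lambda$ along a subsequence. By \eqref{eq:z}, the two inequalities give $\lambda\ge A$ and $h(s,\lambda)\ge B$. As $\lambda\le s$, we obtain $s\ge A$, $s/2\ge B$ and $\lambda\ge\lambda_\star(s)$. Both asymptotic claims follow, because $\lambda_\star(s)<s$ for $s>s_\star$. \qed

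\section{Proof of Lemma \ref{lem:V}}
\label{app:V}

We write $V=V_s$ when $s$ is fixed.

(a) The functions $c_0(v)$ and $c(u,v)$ are nondecreasing and $1$-Lipschitz in $v$, and $c(u,v)$ is nonincreasing in $u$. Let $v<w$. Given a chain ending at $w$, \emph{truncate} it by replacing its first entry that is at least $v$ with $v$ and deleting the later entries. This does not increase the cost, so $V(v)\le V(w)$. Raising the last entry of a chain from $v$ to $w$ shows that $V(w)\le V(v)+w-v$. The last term in the cost of a chain ending at $v$ is $c_0(v)$ or is at least $c(v,v)$, which gives the lower bound. The one-entry chain gives $V(v)\le c_0(v)$. The inequality $V(v)\le V(u)+c(u,v)$ follows by appending $v$ if $u<v$, and from monotonicity otherwise.

(b) We have $V(v)=0$ for $v\le L$. If $h(s-v,v)<F$, then $c$ vanishes near $(v,v)$, and by (a), $V$ is constant near $v$. The equation $h(s-v,v)=F$ has at most two solutions. By continuity, $V$ is therefore constant on each component of $[0,s]\setminus U_s$.

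Now let $v<w$ lie in $U_s$, and put $v'=(v+w)/2$. Truncate at $v$ a chain that ends at $w$, and let $v_i$ be the entry that is replaced. If $v_i\ge v'$, the cost falls by at least
\[
\min\Big\{c_0(v')-c_0(v),\ \min_{0\le u\le v}\big[c(u,v')-c(u,v)\big]\Big\}.
\]
This is positive, because $v>L$ and $h(s-u,v)\ge h(s-v,v)>F$ for $u\le v$. If $v_i<v'$, then one of the deleted steps goes from below $v'$ to at least $v'$, and the cost falls by at least $c(v',v')>0$. Neither bound depends on the chain, so $V(v)<V(w)$.

(c) For $\alpha\in(0,1)$ and $x,y\geq0$, we have $(\sqrt{\alpha x}-\sqrt y)_+^2\le\alpha(\sqrt x-\sqrt y)_+^2$. Since $h$ is homogeneous, scaling a chain by $\alpha$ gives $V_{\alpha s}(\alpha s)\le\alpha V_s(s)$.

(d) First let $M>0$. If $s>\sR$, then $\lamR(s)\in U_s$ by (b) and (c), and so $V(v)<M$ for $v<\lamR(s)$. If $s<\sR$, choose $s'\in(s,\sR)$. Then (c) gives $V_s(s)\le Ms/s'<M$.

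Now let $M=0$. If $v<L$, the one-entry chain is strictly free. For $v\ge L$, we claim that $h(s-u,u)<F$ for all $u\in[L,v]$. If $s>\sR$, then $L\le v<\lamR(s)=v_-$, so $v_-$ is the smaller root of $h(s-u,u)=F$, and the claim follows. If $s<\sR$, choose $s'\in(s,\sR)$. Then $U_{s'}$ is empty by (b), so $u(1-u/s)<u(1-u/s')\le F$ on $[L,s]$. By the claim and uniform continuity, a chain that starts just below $L$ and reaches $v$ in sufficiently small steps is strictly free. \qed

\section{Proof of Theorem \ref{thm:lowerR}}
\label{app:lowerR}

Fix a chain $v_0<\dots<v_k$ with $v_k>0$ that has cost $C<M$ or is strictly free. Put $d_i=\lfloor v_im/s\rfloor$ and $d=d_k\le m$. Then $d_i/\omega\to v_i$, and $d=m$ if $v_k=s$. By Lemma \ref{lem:V}(d), it suffices to show that, for large $T$, no admissible restarting detector has latency at most $d$. Suppose that one does, for arbitrarily large $T$.

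Let $R$ and $J$ be as in Appendix \ref{app:lower}. Call the $j$th alarm \emph{timely} if $1\le D_j\le d$. In the environments below, all change-points are at most $T/2$, so with probability at least $3/4$ every change receives a timely alarm.

\medskip\noindent\emph{Step 1: the runs share the false alarm budget at every level.}
Let $\Pr_\theta$ be the law of an i.i.d.\ $\mathcal{N}(\theta,\sigma^2)$ sequence, and let $x_j(\theta)\coloneqq\Pr_\theta(\kappa_j\le(J-1)m)$. We claim that
\begin{equation}\label{eq:budget}
\sum_{j=1}^Rx_j(\theta)\le3\dF\qquad\text{for every }\theta\in\mathbb{R}.
\end{equation}
Let the mean alternate between $\theta$ and $\theta+\Delta$, with $\nu_j=jJm+1$ for $j<R$. Consider $j\le R$ such that the segment starting at $\nu_{j-1}$ has mean $\theta$. If the first $j-1$ alarms are timely, then the first $(J-1)m$ observations after $\tau_{j-1}$ lie in this segment. Hence the $j$th alarm is the first false one with probability at least $\frac34x_j(\theta)$. Summing over these $j$ bounds the terms of one parity in \eqref{eq:budget} by $\frac43\dF$ in total. Exchanging the two levels gives the other parity.

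\medskip\noindent\emph{Step 2: an environment with many possible cascades.}
For $i\in[k]$, let $\theta_i=\Delta d_i/(m-d_{i-1}+d_i)$. Let $\Theta$ consist of $0$, $\Delta$, and all the $\theta_i$ and $\Delta-\theta_i$. Divide the first $(k+1)R'$ indices into $R'\coloneqq\lfloor R/(k+1)\rfloor$ groups of $k+1$ consecutive indices. We refer to the members of a group as its stages $0,\dots,k$. Since $N\to\infty$, we have $R'\to\infty$. By \eqref{eq:budget} and Markov's inequality, at least half of the groups are \emph{good}, in the sense that
\[
x_j(\theta)\le x\coloneqq\frac{6(2k+2)\dF}{R'}\qquad\text{for all $j$ in the group and all }\theta\in\Theta .
\]
Here $x\to0$ and $x=T^{-F+o(1)}$.

The environment has $(k+1)R'$ changes, and its mean alternates between $0$ and $\Delta$. If $j$ is at a stage $i\ge1$, we set $\nu_j=\nu_{j-1}+m$. If $j$ is at stage $0$ and $\theta\in\{0,\Delta\}$ is the mean before the $j$th change, we set $\nu_j=\nu_{j-1}+K_jm$, where $K_j\in[J-2]$ satisfies
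\begin{equation}\label{eq:quiet}
\Pr_\theta\big((K_j-1)m<\kappa_j\le(K_j+1)m\big)\le\frac{2x_j(\theta)}{J-2}.
\end{equation}
Such a $K_j$ exists, because the $J-2$ possible ranges lie in $[(J-1)m]$ and cover each point at most twice. This environment belongs to $\mathcal{E}$.

\medskip\noindent\emph{Step 3: the probability of a cascade.}
Let $j$ be in a good group, and condition on the observations up to time $\tau_{j-1}$. If $0\le D_{j-1}\le d$, then the $j$th run starts with $n=\nu_j-\nu_{j-1}-D_{j-1}$ pre-change observations, and $D_j>d_i$ is equivalent to $\kappa_j>n+d_i$.

At stage $0$, we have $(K_j-1)m\le n\le K_jm$. The event $\{\kappa_j>n\}$ has probability at least $1-x$. Given this event, stopping within the next $d_0$ steps is a test against the hypothesis of no change. By \eqref{eq:quiet}, its type I error is at most $x'\coloneqq2x/((J-2)(1-x))$. Since $J-2=T^{1-\gamma+o(1)}$, we have $x'=T^{-L+o(1)}$. By \eqref{eq:NP}, $D_j>d_0$ has conditional probability at least
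\[
\Pi_0\coloneqq(1-x)\,\Phi\Big(z(x')-\frac\Delta\sigma\sqrt{d_0}\Big).
\]

At a stage $i\ge1$, suppose that $d_{i-1}<D_{j-1}\le d$, so that $n\le m-d_{i-1}$. Compare the first $n+d_i\le(J-1)m$ means of the run with the constant $\theta_i$ if the change is upward, and with $\Delta-\theta_i$ if it is downward. The squared distance is
\[
n\theta_i^2+d_i(\Delta-\theta_i)^2\le\Delta^2h(m-d_{i-1},d_i).
\]
Under the constant mean, $\kappa_j\le n+d_i$ has probability at most $x$. Hence $D_j>d_i$ has conditional probability at least
\[
\Pi_i\coloneqq\Phi\Big(z(x)-\frac\Delta\sigma\sqrt{h(m-d_{i-1},d_i)}\Big).
\]

If the delay at a stage $i<k$ exceeds $d_i$, then either it already exceeds $d$ or the bound for stage $i+1$ applies. Therefore, given that all alarms of the earlier groups are timely, some delay in a good group exceeds $d$ with probability at least $\Pi\coloneqq\Pi_0\Pi_1\cdots\Pi_k$. The events that a given group is the first one with an untimely alarm are disjoint, so
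\begin{equation}\label{eq:cascade}
\dD\ge\frac34\cdot\frac{R'}{2}\cdot\Pi .
\end{equation}
By \eqref{eq:z}, the arguments of $\Phi$ in $\Pi_0$ and $\Pi_i$ are
\[
\big(\sqrt L-\sqrt{v_0}+o(1)\big)\sqrt{2\log T}\qquad\text{and}\qquad
\big(\sqrt F-\sqrt{h(s-v_{i-1},v_i)}+o(1)\big)\sqrt{2\log T}.
\]
If the chain has cost $C<M$, then $\Pi=T^{-C+o(1)}$, whereas \eqref{eq:cascade} gives $\Pi\le T^{-M+o(1)}$. If the chain is strictly free, then $\Pi\to1$, whereas \eqref{eq:cascade} gives $\Pi\to0$. Both cases are contradictions. \qed

\section{Proof of Theorem \ref{thm:GLR}}
\label{app:GLR}

We begin with a standard concentration bound, which is also used in Appendix \ref{app:ME}.

\begin{lemma}\label{lem:conc}
For at most four fixed disjoint intervals $C$, let $Z=\sum_C(\sum_{t\in C}\eta_t)^2/(2\sigma^2|C|)$. Then, for all $x,y\ge0$,
\[
\Pr(Z\ge x)\le(1+x)^2e^{1-x}\qquad\text{and}\qquad\Pr(Z\ge\psi(y))\le e^{-y}.
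\]
\end{lemma}

\begin{proof}
Let $S$ be $1$-sub-Gaussian and let $\xi$ be an independent standard normal variable. For $\alpha\in[0,1)$, we have $\E[e^{\alpha S^2/2}]=\E[e^{\sqrt\alpha S\xi}]\le\E[e^{\alpha\xi^2/2}]=(1-\alpha)^{-1/2}$. By independence, $\E[e^{\alpha Z}]\le(1-\alpha)^{-2}$. Markov's inequality with $\alpha=x/(1+x)$ gives the first bound. The second follows from $1+\psi(y)\le6(1+y)$ and $36<e^4$.
\end{proof}

\noindent\emph{False alarms.}
Let $Z$ be the quantity of Lemma \ref{lem:conc} for the intervals $I$ and $I'$ of the statistic $G(a,b)$. If the mean is constant on each of them and the two means differ by $\Delta'\geq 0$, then the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:GZ}
\Big|\sqrt{G(a,b)}-\Delta'\sqrt{h(a,b)/(2\sigma^2)}\Big|\le\sqrt Z .
\end{equation}
If the $j$th alarm is the first false one, then the $j$th run lies in the segment that starts at $\nu_{j-1}$, and $G(a,b)\le Z$ throughout the run. Let $n_j$ be the length of this segment, so that $\sum_jn_j=T$. We condition on the observations up to $\tau_{j-1}$ and apply Lemma \ref{lem:conc}. Since $\sum_{a,b\ge1}(a+b)^{-3}\le1$, the false alarm probability is at most
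\[
\sum_j\sum_{i=1}^{n_j}\frac{\dF}{2}\Big(\frac1{\pi(T)}+\frac1{\pi(j)\pi(i)}\Big)\le\dF .
\]

\medskip\noindent\emph{One run.}
Let $W\coloneqq\lceil\log^2T\rceil$, which is at least $m$ for large $T$. The next lemma allows $D_{j-1}$ to be negative. This is needed because $\dD$ may be much smaller than $\dF$, so that late detections after a false alarm cannot be ignored.

\begin{lemma}\label{lem:step}
Fix $u,v\in(0,s)$, and let $b=\lfloor vm/s\rfloor$. Uniformly over the environments in $\mathcal{E}$ and over $j\geq1$ with $\nu_j\le T-b$, on the event $\{D_{j-1}\le um/s\}$ we have
\[
\Pr\big(D_j>vm/s\ \big|\ X_1,\dots,X_{\tau_{j-1}}\big)\le T^{-\min\{c_0(v),\,c(u,v)\}+o(1)} .
\]
\end{lemma}

\begin{proof}
Let $t=\tau_{j-1}$. If $D_{j-1}\ge0$, let $j'=j$. Otherwise, let $j'\le j$ be the first index with $\nu_{j'}-t-1\ge m$. Let $n=\min\{\nu_{j'}-t-1,\ \nu_{j'}-\nu_{j'-1}\}$ be the number of time-steps after $t$ in the segment that precedes $\nu_{j'}$. In both cases,
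\[
n\ge m-um/s\qquad\text{and}\qquad\nu_{j'}-t-1\le n+m .
\]
Let $a=\min\{n,W\}$, and consider $G(a,b)$ at time $\nu_{j'}+b-1$. Since $b\le m$, the mean is constant on each of its two intervals, and the two means differ by at least $\Delta$. If $D_j>b$, this statistic is below its threshold $\beta$, and \eqref{eq:GZ} gives
\[
\sqrt Z>\sqrt{h(a,b)\,\omega^{-1}\log T}-\sqrt\beta .
\]
If $n\ge W$, then $h(a,b)/\omega\to v$ and $\beta\le(L+o(1))\log T$. If $n<W$, then $h(a,b)/\omega\ge h(s-u,v)-o(1)$. In this case the run has lasted at most $W+2m$ steps and $j\le N$, so $\beta\le(F+o(1))\log T$. The noise after time $t$ is independent of the conditioning, and Lemma \ref{lem:conc} gives the bounds $T^{-c_0(v)+o(1)}$ and $T^{-c(u,v)+o(1)}$, respectively.
\end{proof}

\noindent\emph{All runs.}
The factors $T^{o(1)}$ in Lemma \ref{lem:step} cannot be multiplied over an unbounded number of runs. We absorb them into a strict version of the inequality in Lemma \ref{lem:V}(a).

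Since $s>\sR$, the interval $U_s=(v_-,v_+)$ is nonempty and $v_-\le\lamR(s)<v_+$. Fix $\lambda\in(\lamR(s),v_+)$, so that $V_s(\lambda)>M$. Choose $u_0\in(v_-,\lambda)$ close to $v_-$ and $\alpha\in(0,1)$ close to $1$, so that
\[
Y(v)\coloneqq\alpha\big(V_s(v)-V_s(u_0)\big)
\]
satisfies $Y(\lambda)>M$. We claim that there is an $\varepsilon>0$ such that
\begin{equation}\label{eq:slack}
Y(u)+\min\{c_0(v),c(u,v)\}\ge Y(v)+3\varepsilon\qquad\text{for all }u,v\in[u_0,\lambda].
\end{equation}
By continuity and compactness, it suffices to prove strict inequality with $\varepsilon=0$. First, $Y(u)+c_0(v)\ge V_s(v)>Y(v)$, because $V_s(v)>0$. Next, if $c(u,v)>0$, then $Y(v)\le Y(u)+\alpha c(u,v)<Y(u)+c(u,v)$. Finally, if $c(u,v)=0$, then $h(s-u,v)\le F<h(s-v,v)$. This forces $u>v$, and $Y(u)>Y(v)$ by Lemma \ref{lem:V}(b). This proves \eqref{eq:slack}.

Take a grid $u_0<u_1<\dots<u_K=\lambda$ with steps at most $\varepsilon$, and let $d=\lfloor\lambda m/s\rfloor$. For $j\geq0$ with $\nu_j\le T-d$, define
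\[
P_j(i)\coloneqq\Pr\big(D_1,\dots,D_{j-1}\le d,\ D_j>u_im/s\big),\qquad 0\le i\le K .
\]
We show by induction on $j$ that $P_j(i)\le T^{-Y(u_i)}$ for all $i$, once $T$ exceeds a value that depends on neither $j$ nor the environment. For $j=0$ this holds because $D_0=0$.

For $j\ge1$, split the event $\{D_1,\dots,D_{j-1}\le d\}$ according to the smallest $i'$ with $D_{j-1}\le u_{i'}m/s$. The part with index $i'$ has probability at most $T^{-Y(u_{i'})+\varepsilon}$. For $i'=0$ this is trivial, since $Y(u_0)=0$. For $i'\ge1$ it follows from the bound on $P_{j-1}(i'-1)$, since $Y$ is $1$-Lipschitz. Lemma \ref{lem:step} and \eqref{eq:slack} now give
\[
P_j(i)\le\sum_{i'=0}^KT^{-Y(u_{i'})+\varepsilon-\min\{c_0(u_i),\,c(u_{i'},u_i)\}+o(1)}
\le(K+1)\,T^{-Y(u_i)-2\varepsilon+o(1)}\le T^{-Y(u_i)} .
\]
This completes the induction. The probability in \eqref{eq:latency} is thus at most $\sum_{j\geq1}P_j(K)\le NT^{-Y(\lambda)}$, which is below $\dD$ for large $T$ because $Y(\lambda)>M$. Hence $\ell\le d$. Letting $\lambda\downarrow\lamR(s)$ completes the proof. \qed

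\section{Proof of Theorem \ref{thm:ME}}
\label{app:ME}

\noindent\emph{Part (a).}
Consider the true explanation of $X_1,\dots,X_T$, whose pieces are the segments and whose levels are the means. Its cells are deterministic, and the left side of \eqref{eq:consistent} is at most the quantity $Z$ of Lemma \ref{lem:conc}. Different times $t$ have different pairs $(j,i)$. The probability that the true explanation is inconsistent is therefore at most
\[
\sum_{a,b\ge1}\frac{\dF}{2(a+b)^3}\Big(\sum_{t\ge1}\frac1{\pi(t)}+\sum_{j,i\ge1}\frac1{\pi(j)\pi(i)}\Big)\le\dF .
\]
If it is consistent, so is its restriction to each $[n]$. Then $\hat N_n$ never exceeds the number of changes up to time $n$, and no alarm is false.

\medskip\noindent\emph{Hidden changes.}
An explanation with too few breaks could try to serve two changes with one break placed between them. The next lemma shows that it still pays the full price for one of the changes.

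Let $g$ be an explanation on $[n]$. A \emph{window of the $j$th change} is a window $I=[\nu_j-a,\nu_j-1]$, $I'=[\nu_j,\nu_j+b-1]$ in $[n]$ such that the mean is constant on $I$ and on $I'$. We say that $g$ \emph{hides} the change on this window if the following three conditions hold.
\begin{itemize}
\item There is no break at $\nu_j$.
\item Each of $I$ and $I'$ meets at most two pieces.
\item The error $|g_t-\mu_t|$ attains its minimum over $I$ at $\nu_j-1$, and its minimum over $I'$ at $\nu_j$.
\end{itemize}

\begin{lemma}\label{lem:hide}
If $g$ has $k$ breaks, then all but at most $k$ of the changes up to time $n$ are hidden on each of their windows. If the $j$th change is hidden on a window with lengths $a$ and $b$, then
\[
\sum_{t\in I\cup I'}(g_t-\mu_t)^2\ge h(a,b)\Delta_j^2 .
\]
\end{lemma}

\begin{proof}
We charge each break to at most one change. A break at a change-point is charged to that change. Now consider a segment, cut off at time $n$, and the breaks in it other than at its first step. If there are two or more, charge the first to the change that begins the segment and the last to the change that ends it. If there is exactly one, it divides the segment into two parts, with a constant error on each. Charge it to the change that begins the segment if the first part has the strictly larger error, and to the change that ends the segment otherwise. Charges to changes that do not exist in $[n]$ are dropped.

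At most $k$ changes are charged. A change that is not charged satisfies the three conditions when $I$ and $I'$ are its two adjacent segments, and hence on each of its windows.

For the second claim, let $\theta=g_{\nu_j-1}=g_{\nu_j}$. The sum is at least $a(\theta-\mu_{\nu_j-1})^2+b(\theta-\mu_{\nu_j})^2$, whose minimum over $\theta$ is $h(a,b)\Delta_j^2$.
\end{proof}

Fix a set $\mathcal{J}$ of changes and, for each $j\in\mathcal{J}$, a window of the $j$th change with lengths $a_j$ and $b_j$. Put $r_j=a_j+b_j$ and $\zeta_j\coloneqq\psi(\log(r_j^2|\mathcal{J}|/\dD))$. There are $a_jb_j\le r_j^2$ ways to cut each half of the window at most once. Let $O$ be the event that, for every $j\in\mathcal{J}$ and every such way of cutting, the resulting cells have $Z<\zeta_j$. By Lemma \ref{lem:conc}, $\Pr(O)\ge1-\dD$.

Suppose that $O$ occurs and that a consistent explanation hides a change $j\in\mathcal{J}$ on its chosen window. This window has at most four cells, and both $g$ and the mean are constant on each. Let $\beta_j$ be its threshold in \eqref{eq:consistent}. Lemma \ref{lem:hide} and the triangle inequality give
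\begin{equation}\label{eq:key}
\sqrt{\frac{h(a_j,b_j)\Delta_j^2}{2\sigma^2}}
\le\sqrt{\sum_C\frac{|C|(\hat\mu_C-g_C)^2}{2\sigma^2}}+\sqrt Z
<\sqrt{\beta_j+4}+\sqrt{\zeta_j}.
\end{equation}

\medskip\noindent\emph{Part (b).}
We have $\beta_j\le\psi(\log(2r_j^3\pi(\nu_j)/\dF))$, so \eqref{eq:key} contradicts \eqref{eq:visible}. Thus, on $O$, a consistent explanation on $[n]$ hides no change $j\in\mathcal{J}$ with $\nu_j+b_j-1\le n$ on its chosen window. By Lemma \ref{lem:hide}, it has at least as many breaks as there are such changes.

\medskip\noindent\emph{Part (c).}
Fix $\lambda\in(\lambda_\star(s),s)$, so that $\lambda>A$ and $h(s,\lambda)>B$. Let $d=\lfloor\lambda m/s\rfloor\le m$ and $W=\lceil\log^2T\rceil$. For an environment in $\mathcal{E}$, take
\[
\mathcal{J}=\{j\geq1:\nu_j\le T-d\},\qquad a_j=\min\{\nu_j-\nu_{j-1},W\},\qquad b_j=d .
\]
Then $m\le a_j\le W$ for large $T$, and $\zeta_j\le(M+o(1))\log T$. All $o(1)$ terms below are uniform over $\mathcal{E}$. It suffices to show that, for large $T$, the event $O$ implies $D_k\le d$ for all $k\in\mathcal{J}$.

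Suppose that $O$ occurs and $D_k>d$. At time $n=\nu_k+d-1$ there is then a consistent explanation $g$ with fewer than $k$ breaks, and hence with at most $N$ pieces. The chosen windows of the first $k$ changes lie in $[n]$. By Lemma \ref{lem:hide}, one of these changes is hidden on its chosen window. Let $j$ be the \emph{first} such change.

If $a_j=W$, then $h(a_j,d)/\omega\to\lambda$ and $\beta_j\le(L+o(1))\log T$. So \eqref{eq:key} gives $\lambda\le A+o(1)$, which is false for large $T$.

If $a_j<W$, then $\nu_{j-1}>\nu_j-W$. We claim that $\nu_j-1$ is among the first $2W$ steps of its piece. Otherwise, the interval $[\nu_j-2W-1,\nu_j-1]$ lies in one piece. Then $j\ge2$, and since $d\le m$, this interval contains the chosen window of change $j-1$. An explanation with no break in a window hides the change on it, which contradicts the choice of $j$. The claim gives $\beta_j\le(F+o(1))\log T$. Since $a_j\ge m$, \eqref{eq:key} yields $h(s,\lambda)\le B+o(1)$, which is again false for large $T$.

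Hence $\ell\le d$ for large $T$. Letting $\lambda\downarrow\lambda_\star(s)$ completes the proof. \qed

\end{document}
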